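# Weight-independent bounds for approximation of Gaussian networks by linear combinations of Heaviside plane waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a linear combination of $n$ spherical Gaussians, with arbitrary centers and weights, such that $|f|\le 1$ on all of $\mathbb R^d$. We bound the half-space variation of $f$, and hence the number $N$ of Heaviside plane waves that suffice to approximate it uniformly on $\mathbb R^d$ within $\varepsilon\le 1$. If the Gaussians have a common width, then $N\le d^3\varepsilon^{-2}(2n)^{O(\log(2\min(n,d)))}$. The bound remains quasi-polynomial in $n$ for a fixed number of separated widths. For arbitrary widths, $N\le\varepsilon^{-2}(n+d)^{O(\min(n,d))}$. For $d\ge3$ and $\varepsilon=1/2$, some networks with $n$ distinct widths require $c(1+n/d)^{cd}$ plane waves, so the worst case is $n^{\Theta(d)}$ when $n\ge d^2$. The common-width bound comes from a dimension-free reverse Hölder inequality. Whether it can be made polynomial is left open; we show that this would imply a superexponential lower bound on the Waring rank of the determinant.

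*Keywords:* Gaussian radial-basis networks; Perceptron networks; Variation with respect to half-spaces; Reverse Hölder inequality; Bernstein inequality; Radon transform

## 1. Introduction

Write $\gamma_\sigma(x)=\exp(-|x|^2/2\sigma^2)$ and $\gamma=\gamma_1$. A *Gaussian network* with $n$ units is a function on $\mathbb R^d$ of the form
$$f(x)=\sum_{j=1}^n a_j\,\gamma_{\sigma_j}(x-c_j),$$
with weights $a_j\in\mathbb R$, centers $c_j\in\mathbb R^d$ and widths $\sigma_j>0$. We ask how many Heaviside plane waves (indicators of closed half-spaces) are needed to do the work of such a network.

Barron [4] and Cheang and Barron [6] treated a single Gaussian on a ball. Kainen, Kůrková and Vogt [11] showed that, for odd $d$, its half-space variation on the whole space is at most $(2\pi d)^{3/4}$. They concluded that Gaussian networks can be exchanged for perceptron networks at a modest cost in units. Their estimate justifies this when $\sum|a_j|$ is moderate. However, a difference quotient of two Gaussians shows that $\sum|a_j|$ is not controlled by $n$ and $\|f\|_\infty$. Dimension-free rates for more general kernels also depend on the total weight [15]. Mhaskar's inverse estimates for Gaussian networks [14] involve the separation of the centers, and Erdélyi [10] removed that dependence for one variable and a common width.

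Here we compare the two kinds of network by number of units alone. No condition is placed on weights or centers, and $f$ is normalized by its supremum over all of $\mathbb R^d$. We prove that the half-space variation of $f$ is at most $4(d+2)nK\|f\|_\infty$, where one may take

- $K=\min\{Cn^{2+(\log_2n)/4},\,(2n)^{\log_24d}\}$ if all widths are equal;
- $K=\exp(Ck^3\log^32n)$ if there are at most $k$ distinct widths, any two differing by a factor of at least $1+1/k$;
- $K=(C\max(n,d))^{5\min(n,d)}$ with no assumption on the widths.

In each case $Cd^3n^2K^2\varepsilon^{-2}$ plane waves give uniform error $\varepsilon\|f\|_\infty$, for $0<\varepsilon\le1$. In the other direction, for $d\ge 3$ an explicit network with $n$ distinct widths needs a number of plane waves exponential in $\min(n,d)$, even at constant accuracy. The exchange proposed in [11] therefore costs at most a quasi-polynomial for a common width, however large the weights, and it can cost an exponential for free widths. For $d\ge2$ we know of no earlier bound on the variation in terms of $n$, $d$ and $\|f\|_\infty$ only.

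Section 2 reduces the problem to estimating the Fourier transform. Section 3 treats a common width and gives an application to Gaussian mixtures. Sections 4 and 5 treat arbitrary and separated widths. Section 6 proves the lower bound, and Section 7 relates the remaining gap to the determinant.

## 2. Sign changes and half-space variation

The letters $C,c$ denote positive absolute constants that may change from line to line. Let $\vartheta$ be the indicator of $[0,\infty)$. Let $\mathcal H_d$ be the set of functions $\vartheta(e\cdot x+b)$ with $e\in S^{d-1}$, $b\in\mathbb R$, and let $\operatorname{span}_N\mathcal H_d$ be the set of their $N$-term linear combinations.

Let $V(f)$ be the infimum of the total masses of the signed measures $\mu$ for which $f(x)=\int\vartheta(e\cdot x+b)\,d\mu(e,b)$ at every $x$. Sampling from $\mu$ gives the known estimate ([3,6]; see also [11, (4)])
$$\|f-\operatorname{span}_N\mathcal H_d\|_\infty\le C\sqrt{d/N}\;V(f).\tag{1}$$
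The sampled coefficients have absolute sum at most the mass of $\mu$. Hence $V(f)$ dominates the half-space variation as defined in [11].

With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, put
$$\|f\|_A=(2\pi)^{-d}\|\hat f\|_1 .$$
This norm dominates $\|f\|_\infty$, is invariant under invertible affine changes of variable, and is multiplicative on tensor products. Also $\|\gamma_\sigma\|_A=1$.

A function $h$ on $\mathbb R$ has at least $r$ *sign changes* if there are $t_0<\dots<t_r$ with $h(t_{i-1})h(t_i)<0$ for all $i$. An upper bound on the number of sign changes is preserved by pointwise limits. For bounded piecewise continuous functions it is also preserved by convolution with a Gaussian [13]. The next lemma refines a count of Kalai, Moitra and Valiant [12], and is proved by their deconvolution argument.

**Lemma 2.1.** *A Gaussian network on $\mathbb R$ with $m\ge1$ units of the largest width and $n$ narrower units has at most $m-1+2n$ sign changes. Consequently, the $j$th derivative of a network on $\mathbb R$ with $n$ units has at most $2(j+1)n-2$ sign changes.*

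**Proof.** Induct on the number of distinct widths. If there is only one, the network is a Gaussian times a real exponential sum with $m$ terms. Such a sum has at most $m-1$ sign changes by Rolle's theorem.

Otherwise let $\sigma$ be the smallest width, carried by $q$ units. The network equals
$$\Big(G+\sum_{i=1}^q b_i\delta_{c_i}\Big)*\gamma_\sigma,$$
where $G$ is a network formed from the other units, with their squared widths reduced by $\sigma^2$. We may assume that the $c_i$ are distinct and the $b_i$ nonzero. Replace each $\delta_{c_i}$ by the uniform probability density on a short interval about $c_i$. The resulting function has constant sign on each of these intervals, so it has at most $2q$ more sign changes than $G$. Convolve with $\gamma_\sigma$ and shrink the intervals.

For the last assertion, a $j$th derivative is a pointwise limit of difference quotients, which are networks with $(j+1)n$ units. □

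Let $T$ denote total variation on $\mathbb R$, and let $\mathcal Rf(e,b)$ be the integral of $f$ over the hyperplane $e\cdot x+b=0$. Theorem 4.1 and Proposition 5.1 of [11] show that, for odd $d$ and real Schwartz $f$,
$$V(f)\le\tfrac12(2\pi)^{1-d}\int_{S^{d-1}}T\big(\partial_b^{\,d-1}\mathcal Rf(e,\cdot)\big)\,de.\tag{2}$$
We estimate $T$ by counting extrema, as is suggested for a single Gaussian at the end of [11].

**Proposition 2.2.** *For every $d\ge1$ and every Gaussian network $f$ on $\mathbb R^d$ with $n$ units,*
$$V(f)\le4(d+2)\,n\,\|f\|_A .$$

**Proof.** Let $d$ be odd and put $\phi_e=\partial_b^{\,d-1}\mathcal Rf(e,\cdot)$. Marginals of normal densities are normal, so $\mathcal Rf(e,\cdot)$ is a network on $\mathbb R$ with $n$ units. By Lemma 2.1, $\phi_e$ has fewer than $2(d+1)n$ monotone pieces. Together with the Fourier slice theorem, this gives
$$T(\phi_e)\le4(d+1)n\|\phi_e\|_\infty\le\frac{4(d+1)n}{2\pi}\int_{\mathbb R}|t|^{d-1}|\hat f(te)|\,dt .$$
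Substitution in (2) yields $V(f)\le4(d+1)n\|f\|_A$.

For even $d$, apply the same argument to $f(x)e^{-t^2/2}$ on $\mathbb R^{d+1}$. This is a linear combination of $n$ normal densities and has the same $A$-norm as $f$. Restrict its integral representation to $t=0$. For almost every direction, a plane wave restricts to a member of $\mathcal H_d$. □

It remains to bound $\|f\|_A$ by a multiple of $\|f\|_\infty$.

## 3. Networks with a common width

Let $\mathcal E_n$ be the set of functions
$$g(x)=\gamma(x)\sum_{j=1}^na_je^{z_j\cdot x},\qquad a_j\in\mathbb C,\quad z_j\in\mathbb C^d .$$
It contains all networks with $n$ units of width $1$, and it is invariant under the Fourier transform. Put $[g]_p=\|g\|_p/\|\gamma\|_p$.

The following lemma rests on the standard bound for the trace of a low-rank matrix (see, e.g., [2]).

**Lemma 3.1.** *If $g\in\mathcal E_n$, then $[g]_1\le\sqrt n\,[g]_2$ and $\|g\|_\infty\le\|g\|_A\le\sqrt n\,[g]_2$.*

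**Proof.** By the parallelogram law,
$$H(u,v):=g(u+v)\gamma(u-v)=\sum_{j=1}^na_j\,e^{-|u|^2+z_j\cdot u}\,e^{-|v|^2+z_j\cdot v}.$$
Thus $H$ has a Schmidt decomposition $\sum_i s_i\alpha_i(u)\beta_i(v)$ with at most $n$ terms, where $s_i\ge0$ and $(\alpha_i)$, $(\beta_i)$ are orthonormal systems in $L_2(\mathbb R^d)$. All these functions are continuous, so the decomposition also holds on the diagonal. Therefore
$$2^{-d}\|g\|_1=\int|H(u,u)|\,du\le\sum_i s_i\le\sqrt n\,\|H\|_2=\sqrt n\,2^{-d/2}\|g\|_2\|\gamma\|_2 .$$
Since $\|\gamma\|_1=2^{d/2}\|\gamma\|_2^2$, this is the first inequality. Applying it to $\hat g$ and using Plancherel's theorem, we get
$$\|g\|_A=\frac{\|\hat g\|_1}{\|\hat\gamma\|_1}\le\sqrt n\,\frac{\|\hat g\|_2}{\|\hat\gamma\|_2}=\sqrt n\,[g]_2.\qquad\square$$

The dimension has cancelled exactly. We can therefore apply the lemma repeatedly to powers of $g$, a device familiar from proofs of Nikolskii inequalities. Define
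$$n_p=\binom{n+p-1}{p},\qquad B(n)=\prod_{p=1,2,4,8,\dots}n_p^{1/(2p)} .$$

**Theorem 3.2.** *For every $d\ge 1$ and $g\in\mathcal E_n$,*
$$\max\{[g]_1,\|g\|_A\}\le\sqrt n\,[g]_2\le\min\{B(n),\,(2n)^{\log_24d}\}\,\|g\|_\infty .$$
*Moreover, $B(n)\le Cn^{2+(\log_2n)/4}$.*

**Proof.** Assume $\|g\|_\infty=1$. For a positive integer $p$, the multinomial theorem shows that $g(x/\sqrt p)^p$ belongs to $\mathcal E_{n_p}$. Lemma 3.1, applied to this function, gives
$$[g]_p\le n_p^{1/(2p)}[g]_{2p}.\tag{3}$$
Since $[g]_p\to1$ as $p\to\infty$, iterating (3) from $p=2$ yields $\sqrt n\,[g]_2\le B(n)$.

For the bound involving $d$, choose $p=2^j$ with $2d\le p<4d$, and put $Q=n^{j/2}[g]_p$. Since $n_q\le n^q$, inequality (3) gives $[g]_1\le\sqrt n\,[g]_2\le Q$. Also $\|g\|_p^p\le\|g\|_1$ and $\|\gamma\|_p^p=p^{-d/2}\|\gamma\|_1$, so $[g]_p^p\le p^{d/2}Q$. Hence $Q\le n^{j/2}p^{1/4}Q^{1/p}$. As $p\ge2$, it follows that
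$$Q\le n^jp^{1/2}\le(2n)^j\le(2n)^{\log_24d}.$$

Finally, $n_p\le(2en/p)^p$ for $p\le n$, and $n_p\le(2ep/n)^n$ for $p>n$. The factors of $B(n)$ with $p>n$ therefore have a bounded product. With $L=\log_2n$,
$$\log_2B(n)\le C+\frac12\sum_{0\le j\le L}\big(\log_2(2e)+L-j\big)\le C+2L+\frac{L^2}4.\qquad\square$$

Rescaling and using Proposition 2.2 and (1), we obtain the first of our approximation bounds.

**Corollary 3.3.** *Let $f$ be a Gaussian network on $\mathbb R^d$ with $n$ units of a common width. With $K=\min\{B(n),(2n)^{\log_24d}\}$, for all $N\ge1$,*
$$V(f)\le4(d+2)nK\|f\|_\infty,\qquad\|f-\operatorname{span}_N\mathcal H_d\|_\infty\le Cd^{3/2}nK\,N^{-1/2}\|f\|_\infty .\tag{4}$$

Theorem 3.2 also has a dual consequence: half-spaces detect the distance between Gaussian mixtures, with a loss that does not depend on the dimension.

**Corollary 3.4.** *Let $P$ and $Q$ be mixtures of normal distributions on $\mathbb R^d$, with $n$ components between them, all having the same nonsingular covariance. Then*
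$$\sup_{E\ \mathrm{Borel}}|P(E)-Q(E)|\le nB(n)\sup_{H\ \text{half-space}}|P(H)-Q(H)|.$$

**Proof.** After a linear change of variable, the difference $f$ of the densities is a network with $n$ units of width $1$. Apply Lemma 3.1 to $f$ and Theorem 3.2 to $\hat f$:
$$\frac{\|f\|_1}{\|\gamma\|_1}\le\sqrt n\,\frac{\|\hat f\|_2}{\|\hat\gamma\|_2}\le B(n)\frac{\|\hat f\|_\infty}{\|\hat\gamma\|_\infty}.$$
Since $\|\hat\gamma\|_\infty=\|\gamma\|_1$, we get $\|f\|_1\le B(n)\sup_e\|\mathcal Rf(e,\cdot)\|_1$. By Lemma 2.1, the line splits into at most $n$ intervals on which $\mathcal Rf(e,\cdot)$ has constant sign. The integral over each is at most $2\sup_H|P(H)-Q(H)|$ in absolute value. The left side of the assertion equals $\|f\|_1/2$. □

For mixtures with bounded means, dimension-free comparisons of statistical distances with moment tensors were obtained by Doss, Wu, Yang and Zhou [8]. Corollary 3.4 needs no restriction on the means.

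## 4. Networks with arbitrary widths

When the widths differ, the kernel in Lemma 3.1 no longer has finite rank. We work first in one variable, where Lemma 2.1 is a sufficient substitute. Part (iii) of the next lemma is a Bernstein inequality. Its proof sharpens the logarithmic convexity argument for the heat equation [1] by using the bound on sign changes.

**Lemma 4.1.** *Let $g$ be a Gaussian network on $\mathbb R$ with $n$ units, widths in $[\alpha,\beta]$, and $\|g\|_\infty\le1$. Then*

(i) $\|g'\|_1\le8n$;

(ii) $\|g\|_1\le32\pi n\beta$;

(iii) $\|g'\|_\infty\le64n^2/\alpha$;

(iv) $\|g\|_A\le Cn\log(2n\beta/\alpha)$.

**Proof.** We may assume $g\ne0$.

(i) By Lemma 2.1, $g$ has fewer than $4n$ monotone pieces.

(ii) Fix $\sigma>\beta$ and $0<\eta<1$, and put $L=2\pi\sigma\eta^{-1/2}$. Suppose that $g>\eta$ at points $t_1<\dots<t_p$ whose consecutive distances are at least $L$. Put $y_0=t_1-L/2$ and $y_i=t_i+L/2$ for $1\le i\le p$, and let
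$$h(t)=2\sum_{i=0}^p\gamma_\sigma(t-y_i).$$
Then $h(y_i)\ge2>g(y_i)$. On the other hand, $e^{-s}\le1/s$ gives
$$h(t_i)\le4\sum_{j\ge0}\frac{2\sigma^2}{(j+\frac12)^2L^2}=\eta<g(t_i).$$
So $h-g$ has at least $2p$ sign changes. Lemma 2.1 allows at most $p+2n$, whence $p\le2n$. Thus $\{g>\eta\}$ is covered by $2n$ intervals of length $2L$. The same holds for $-g$, so $\{|g|>\eta\}$ has measure at most $16\pi n\sigma\eta^{-1/2}$. Integrate over $\eta$ and let $\sigma\downarrow\beta$.

(iii) We first show that a real Schwartz function $u$ with fewer than $4n$ sign changes satisfies
$$\omega^2\|u\|_2\le8n\,\|u''+\omega^2u\|_2\qquad(\omega>0).\tag{5}$$
Put $h=\pi/\omega$. Integration by parts gives
$$v(t):=u(t)+u(t+h)=\frac1\omega\int_0^h\sin(\omega s)\,(u''+\omega^2u)(t+s)\,ds,$$
so $\|v\|_2\le2\omega^{-2}\|u''+\omega^2u\|_2$. For each $t$ there is $0\le j<4n$ with $u(t+jh)\,u(t+(j+1)h)\ge0$. For this $j$ we have $|u(t+jh)|\le|v(t+jh)|$. Telescoping back to $t$ gives $|u(t)|\le\sum_{0\le i<4n}|v(t+ih)|$, and (5) follows.

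For $0<\tau\le\alpha^2/2$, define $g_\tau$ by $\hat g_\tau(\xi)=e^{(\alpha^2/2-\tau)\xi^2}\hat g(\xi)$. This is again a network with $n$ units, so (5) applies to $u=g_\tau'$. The quotient $\Lambda(\tau)=\|u'\|_2^2/\|u\|_2^2$ is the mean of $\xi^2$ under the probability density proportional to $|\hat u|^2$. Its derivative in $\tau$ is $-2$ times the variance of $\xi^2$. Hence, by (5) with $\omega^2=\Lambda$,
$$\Lambda'=-2\,\frac{\|u''+\Lambda u\|_2^2}{\|u\|_2^2}\le-\frac{\Lambda^2}{32n^2}.$$
Integrating $(1/\Lambda)'\ge1/(32n^2)$ over $(0,\alpha^2/2]$ gives $\|g''\|_2\le(8n/\alpha)\|g'\|_2$. Therefore
$$\|g'\|_\infty^2\le\|g'\|_2\|g''\|_2\le\frac{8n}\alpha\,\|g'\|_\infty\|g'\|_1,$$
and (iii) follows from (i).

(iv) For $|\xi|\le1/\beta$ use $|\hat g|\le\|g\|_1$. For $1/\beta<|\xi|\le n/\alpha$ use $|\hat g(\xi)|\le8n/|\xi|$. For $|\xi|>n/\alpha$ use the Cauchy–Schwarz inequality and $\|g'\|_2^2\le512n^3/\alpha$. The three ranges contribute at most $Cn$, $16n\log(n\beta/\alpha)$ and $Cn$ to $\|\hat g\|_1$. □

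The dependence on $\beta/\alpha$ can be removed.

**Proposition 4.2.** *Every Gaussian network $g$ on $\mathbb R$ with $n$ units satisfies*
$$\|g\|_A\le Cn^2\log(2n)\,\|g\|_\infty .$$

**Proof.** Let $\|g\|_\infty=1$ and $R=(500n^2)^2$. List the widths in increasing order, and cut the list wherever the ratio of consecutive widths exceeds $R$. This writes $g=g_1+\dots+g_r$, where $g_i$ has $m_i$ units whose widths lie within a factor $R^{m_i}$ of one another. Put $M=\max_i\|g_i\|_\infty$ and $G_i=\sum_{j>i}g_j$.

For $1\le i<r$, let $h$ be the geometric mean of the two widths adjacent to the $i$th cut, and let $S_hu(t)=h^{-1}\int_t^{t+h}u$. By Lemma 4.1(ii) and (iii),
$$\|S_hg_j\|_\infty\le\frac{32\pi m_jM}{\sqrt R}\quad(j\le i),\qquad\|S_hg_j-g_j\|_\infty\le\frac{64m_j^2M}{\sqrt R}\quad(j>i).$$
Summing gives $\|S_hg-G_i\|_\infty\le M/4$, so $\|G_i\|_\infty\le1+M/4$. The last bound also holds for $i=0$ and $i=r$. Since $g_i=G_{i-1}-G_i$, we get $M\le2+M/2$, that is, $M\le4$. Lemma 4.1(iv) now yields
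$$\|g\|_A\le C\sum_im_i\log(2m_iR^{m_i})\le Cn^2\log(2n).\qquad\square$$

When $n\le d$, the variables orthogonal to the affine span of the centers can be handled together. For these we use the Bernstein–Walsh method for rational functions [17].

**Lemma 4.3.** *If $u(y)=\sum_{j=1}^na_je^{-\lambda_j|y|^2}$ on $\mathbb R^m$, with all $\lambda_j>0$, then*
$$\|u\|_A\le2n(10\sqrt m)^n\|u\|_\infty .$$

**Proof.** Let $\|u\|_\infty=1$ and $Q(\zeta)=\sum_j a_j/(\zeta-\lambda_j)$. For $z>0$, $-Q(-z)$ is the Laplace transform of $\sum_j a_je^{-\lambda_js}$. Hence $|\zeta Q(\zeta)|\le1$ on the negative axis. The rational function
$$w^2Q(w^2)\prod_j\frac{w-\sqrt{\lambda_j}}{w+\sqrt{\lambda_j}}$$
is bounded on the right half-plane and has modulus at most $1$ on the imaginary axis. By the maximum principle,
$$|\zeta Q(\zeta)|\le\prod_j\frac{2(|\zeta|+\lambda_j)}{|\zeta-\lambda_j|}.$$

Put $\eta=1/(2\sqrt m)$, and let $\Gamma$ be the boundary of the union of the discs $|\zeta-\lambda_j|<\eta\lambda_j$. On $\Gamma$ the last product is at most $(5/\eta)^n$, and
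$$\|e^{-\zeta|\cdot|^2}\|_A=(|\zeta|/\operatorname{Re}\zeta)^{m/2}\le(1-\eta^2)^{-m/4}\le2 .$$
Also $\int_\Gamma|d\zeta|/|\zeta|\le2\pi n$. The lemma follows by taking $A$-norms in
$$u(y)=\frac1{2\pi i}\int_\Gamma Q(\zeta)e^{-\zeta|y|^2}\,d\zeta.\qquad\square$$

**Theorem 4.4.** *Every Gaussian network $f$ on $\mathbb R^d$ with $n$ units satisfies $\|f\|_A\le(Cn^4)^d\|f\|_\infty$. If $n\le d$, it also satisfies $\|f\|_A\le(Cd)^{5n}\|f\|_\infty$. Consequently, (4) holds for arbitrary widths with*
$$K=(C\max(n,d))^{5\min(n,d)}.$$

**Proof.** Every finite-dimensional space $U$ of continuous functions vanishing at infinity has an interpolation formula $u=\sum_i u(t_i)\ell_i$, with $\dim U$ terms, in which $\ell_i\in U$ and $\|\ell_i\|_\infty\le1$. To see this, choose the nodes to maximize the absolute value of the interpolation determinant and apply Cramer's rule.

Each Gaussian is a product of functions of one coordinate. Thus $f\in U_1\otimes\dots\otimes U_d$, where each $U_i$ is spanned by $n$ Gaussians on $\mathbb R$. Interpolation in every variable writes $f$ as a sum of at most $n^d$ tensor products of functions $\ell_i$, with values of $f$ as coefficients. By Proposition 4.2, each factor has $A$-norm at most $Cn^3$. This proves the first bound.

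If $n\le d$, a rigid motion places the centers in $\mathbb R^{n-1}\times\{0\}$. Then $f\in U_1\otimes\dots\otimes U_{n-1}\otimes U_0$, where $U_0$ is spanned by $n$ centered Gaussians on $\mathbb R^{d-n+1}$. The same argument, with Lemma 4.3 for the last factor, gives
$$\|f\|_A\le(Cn^4)^{n-1}\cdot2n^2(10\sqrt d)^n\|f\|_\infty\le(Cd)^{5n}\|f\|_\infty .$$
Proposition 2.2 and (1) now give (4). □

In a fixed dimension, therefore, every Gaussian network can be replaced, to a given relative accuracy, by polynomially many plane waves. The degree of the polynomial is $O(d)$ in general and $O(\log 2d)$ for a common width.

## 5. Networks with separated widths

For an integer $k\ge1$, say that a network has *resolution $k$* if it uses at most $k$ distinct widths and any two of them differ by a factor of at least $1+1/k$. In sufficiently high dimension, Theorem 3.2 forces the components of different widths to be nearly orthogonal, which limits the cancellation between them.

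**Theorem 5.1.** *Let $f$ be a Gaussian network on $\mathbb R^d$ with $n$ units and resolution $k$. Then $\|f\|_A\le K\|f\|_\infty$ and (4) hold with*
$$K=\exp(Ck^3\log^32n).$$

**Proof.** Put $m=\lceil10k^2\log(2n^2B(n^2))\rceil$, so that $m\le Ck^2\log^22n$. If $d<m$, the first bound of Theorem 4.4 suffices. Suppose then that $d\ge m$. Write $f=f_1+\dots+f_r$, where $f_i$ has the single width $\sigma_i$, $\sigma_1>\dots>\sigma_r$, and $r\le\min(k,n)$. We claim that
$$\|f_1\|_\infty\le2n^{3/2}2^{m/2}\|f\|_\infty.\tag{6}$$

Restriction to an affine subspace preserves widths and does not increase the number of units. Restricting to an $m$-dimensional affine subspace through a maximum point of $|f_1|$, we may assume $d=m$ in proving (6).

For $i\ne j$, the product $f_if_j$ is a network with at most $n^2$ units, all of the width of $\gamma_{\sigma_i}\gamma_{\sigma_j}$. By Theorem 3.2 and then Lemma 3.1, suitably rescaled,
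$$\begin{aligned}\|f_if_j\|_1&\le B(n^2)\,\|f_i\|_\infty\|f_j\|_\infty\,\|\gamma_{\sigma_i}\gamma_{\sigma_j}\|_1\\&\le nB(n^2)\Big(\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\Big)^{m/2}\|f_i\|_2\|f_j\|_2 .\end{aligned}$$
The fraction is at most $1-1/(5k^2)$. By the choice of $m$, we obtain $\|f_if_j\|_1\le\|f_i\|_2\|f_j\|_2/(2n)$.

Put $S^2=\sum_i\|f_i\|_2^2$. Lemma 3.1 gives $\|f_i\|_1\le\sqrt n\,2^{m/2}\|\gamma_{\sigma_i}\|_2\|f_i\|_2$, so
$$\tfrac12S^2\le\|f\|_2^2\le\|f\|_\infty\sum_i\|f_i\|_1\le n\,2^{m/2}\|\gamma_{\sigma_1}\|_2\,S\,\|f\|_\infty .$$
The same lemma gives $\|f_1\|_\infty\le\sqrt n\,S/\|\gamma_{\sigma_1}\|_2$, and (6) follows.

Back in $\mathbb R^d$, subtract $f_1$ and repeat. Every component then satisfies
$$\|f_i\|_\infty\le(1+2n^{3/2}2^{m/2})^k\|f\|_\infty .$$
Apply Theorem 3.2 to each $f_i$ and sum. Finally, use Proposition 2.2 and (1). □

## 6. A lower bound for arbitrary widths

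We now show that the exponential growth in Theorems 4.4 and 5.1 cannot be avoided. The following observation removes the need for any assumption on the coefficients of the plane waves.

**Lemma 6.1.** *Let $g$ be a constant plus a member of $\operatorname{span}_N\mathcal H_d$. Outside finitely many hyperplanes,*
$$g=a_0+\sum_{j=1}^Na_j\vartheta(e_j\cdot x+b_j),\qquad\text{with }|a_j|\le2\|g\|_\infty\text{ for }j\ge1 .$$

**Proof.** Merge terms having the same boundary hyperplane, using $\vartheta(-t)=1-\vartheta(t)$ for $t\ne0$. Each remaining coefficient is the jump of $g$ at a generic point of its hyperplane. □

**Theorem 6.2.** *Let $d\ge3$, and let $f_n=T_{2n-1}\circ\gamma$, where $T_{2n-1}$ is the Chebyshev polynomial of degree $2n-1$. Then $f_n$ is a Gaussian network with $n$ units, resolution $3n$ and $\|f_n\|_\infty=1$. If $g\in\operatorname{span}_N\mathcal H_d$ and $\|f_n-g\|_\infty\le1/2$, then*
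$$N\ge c\,(1+n/d)^{cd}.$$

**Proof.** The polynomial is odd, so the widths are $(2j-1)^{-1/2}$, $1\le j\le n$. Consecutive ratios are at least $\sqrt{1+1/n}\ge1+1/(3n)$. This proves the first assertion. For the second, $N\ge1$ and $(1+n/d)^d\le e^n$, so we may assume that $n$ exceeds any given absolute constant.

Put $p=\lfloor(d-1)/2\rfloor\ge d/4$, and restrict both functions to $\mathbb R^{2p+1}$. Let $G(t)$ be the mean of $g$ over the sphere $|x|=e^t$, so that $|G|\le3/2$.

The function $f_n$ takes the values $\pm1$ alternately on the spheres where $\gamma=\cos(i\pi/(2n-1))$. Choose two consecutive angles of this form in $[\pi/6,\pi/3]$. The map $\theta\mapsto\frac12\log(-2\log\cos\theta)$ is Lipschitz on that interval. Hence there are $t_1,t_2$ with
$$|t_1-t_2|\le C/n,\qquad|G(t_1)-G(t_2)|\ge1.\tag{7}$$

Let $u$ be uniformly distributed on $S^{2p}$, and let $\Phi$ be the distribution function of $-\log|u_1|$. The spherical mean of $\vartheta(e\cdot x+b)$ is constant if $b=0$. Otherwise it differs from a constant by $\pm\frac12\Phi(t-\log|b|)$. Since $u_1^2$ has the beta distribution with parameters $\frac12$ and $p$, the characteristic function of $-\log|u_1|$ has modulus
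$$\psi(\tau)=\prod_{j=1}^p\Big(1+\frac{\tau^2}{(2j-1)^2}\Big)^{-1/2}.$$

Fix a real Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]$, and put $\kappa_\omega(t)=\omega\kappa(\omega t)$. For $\tau\ge\omega\ge1$, the factor $j=1$ shows that $\psi(\tau)\le\sqrt2\,\psi(\omega)\,\omega/\tau$. Fourier inversion gives
$$\|\Phi-\Phi*\kappa_\omega\|_\infty\le\frac1\pi\int_\omega^\infty\psi(\tau)\frac{d\tau}\tau\le\psi(\omega).$$
By Lemma 6.1, it follows that $\|G-G*\kappa_\omega\|_\infty\le\frac32N\psi(\omega)$.

The derivative of $G*\kappa_\omega$ is at most $\frac32\omega\|\kappa'\|_1$ in modulus. Take $\omega=c_1n$, with $c_1$ so small that $G*\kappa_\omega$ changes by at most $1/2$ between $t_1$ and $t_2$. Then (7) forces $3N\psi(\omega)\ge1/2$. Thus, for every integer $1\le q\le p$,
$$6N\ge1/\psi(\omega)\ge\big(\omega/2q\big)^q .$$
The choice $q=\min\{p,\lfloor\omega/2e\rfloor\}$ gives $\log(6N)\ge c\,p\log(1+\omega/p)$. Since $d/4\le p\le d$ and $\omega=c_1n$, the theorem follows. □

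Combining Theorems 4.4 and 6.2, we obtain two-sided bounds.

**Corollary 6.3.** *Let $N(n,d)$ be the least $N$ such that every Gaussian network on $\mathbb R^d$ with $n$ units and supremum norm at most $1$ is within $1/2$ of a member of $\operatorname{span}_N\mathcal H_d$. For $d\ge3$,*
$$c\,e^{c\min(n,d)}\le N(n,d)\le(n+d)^{C\min(n,d)}.$$
*If also $n\ge d^2$, then $c\,n^{cd}\le N(n,d)\le n^{Cd}$.*

Similarly, consider networks with at most $d$ units and resolution $k=k(d)$. By Theorems 5.1 and 6.2, the worst-case number of plane waves at relative accuracy $1/2$ is quasi-polynomial in $d$ if and only if $k$ is bounded by a power of $\log d$.

The difficulty of oscillating radial functions for one hidden layer was discovered by Eldan and Shamir [9]; see also [5,16]. Theorem 6.2 is an instance of that phenomenon. Its role here is to supply a target that is exactly a Gaussian network with $n$ units, together with a bound of the same form as Theorem 4.4.

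## 7. A common width and the determinant

We have not decided whether the bound of Corollary 3.3 can be made polynomial in $n$ and $d$ together. A positive answer would have a consequence in algebraic complexity.

The *Waring rank* $r_m$ of the $m\times m$ determinant is the least number of $m$th powers of complex linear forms whose sum is $\det$. The lower bounds for $r_m$ known to us are only exponential in $m$ (see [7]).

**Proposition 7.1.** *Suppose that there is a constant $a>0$ with the following property. For all $n,d$ and $0<\varepsilon<1$, every Gaussian network on $\mathbb R^d$ with $n$ units of a common width and supremum norm at most $1$ is within $\varepsilon$ of a member of $\operatorname{span}_N\mathcal H_d$ with $N\le(2nd/\varepsilon)^a$. Then*
$$r_m\ge m^{(1/(2a)-o(1))m}.$$

**Proof.** Let $m\ge2$, identify $\mathbb R^{m^2}$ with the $m\times m$ matrices, and put $F(X)=e^{m/2}\det(X)\gamma(X)$. Hadamard's inequality gives $|\det X|\le(|X|^2/m)^{m/2}$, with equality at the identity. Hence $\|F\|_\infty=1$.

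No variable is repeated in a monomial of the determinant, so $\det(X)\gamma=\det(-\partial)\gamma$. The real part of the $m$th power of a complex linear form is a binary form in two real linear forms. It is therefore a combination of $m+1$ powers of real linear forms. Replacing directional derivatives by difference quotients, we see that $F$ is a uniform limit of networks of width $1$ with $(m+1)^2r_m$ units. These may be normalized to have supremum norm $1$.

Let $\rho$ be the normal density on $\mathbb R^{m^2}$ with mean zero and covariance $m^{-1}I$, and put $\varphi=\rho\det$. Then $\int\varphi=0$ and $\|\varphi\|_1\le(m!\,m^{-m})^{1/2}\le1$, while
$$\int F\varphi=e^{m/2}\Big(1+\frac1m\Big)^{-m^2/2}\frac{m!}{(m+1)^m}\ge e^{-m}.$$
Since $\varphi=m^{-m}\det(-\partial)\rho$, its marginal in a unit direction $E$ is $\pm m^{-m}\det(E)\rho_1^{(m)}$, where $\rho_1$ is the normal density on $\mathbb R$ of variance $1/m$. The $L_2$-norm of the Hermite polynomial gives $\|\rho_1^{(m)}\|_1\le m^{m/2}\sqrt{m!}\le m^m$. Also $|\det E|\le m^{-m/2}$. Thus the integral of $\varphi$ over any half-space is at most $m^{-m/2}$ in modulus.

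If $g\in\operatorname{span}_N\mathcal H_{m^2}$ and $\|F-g\|_\infty\le e^{-m}/2$, Lemma 6.1 therefore gives
$$\tfrac12e^{-m}\le\int g\varphi\le4N\,m^{-m/2}.$$
Apply the hypothesis, with $\varepsilon=e^{-m}/4$, to one of the above networks within $\varepsilon$ of $F$. We obtain
$$\big(8(m+1)^2m^2e^m\,r_m\big)^a\ge\tfrac18e^{-m}m^{m/2},$$
which proves the proposition. □
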